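# Limit Cycles in Linear-Threshold Brain Networks with a Single Inhibitory Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nozari, Planas, and Cortés determined the inputs for which a linear-threshold network with one inhibitory node and strong self-excitation has no stable equilibrium. They used this property as a numerically supported proxy for oscillation. We show that their condition characterizes the oscillations themselves, for any number of excitatory nodes and all inputs outside finitely many hyperplanes. Under their hypotheses, it holds if and only if almost every trajectory keeps oscillating with an amplitude bounded away from zero. If inhibition is sufficiently slow, the self-excitation weights need only exceed one. The condition then produces exponentially stable limit cycles, whose basins approach full measure as inhibition slows down. We also settle the uniqueness question for an oscillatory excitatory-inhibitory pair with equal time constants. Its limit cycle is unique for every input in the oscillatory range if and only if the weight matrix has real eigenvalues. Otherwise, an open set of inputs gives at least three limit cycles.

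## 1. Introduction

Many cortical rhythms are attributed to feedback between excitatory and inhibitory populations. Linear-threshold rate models are well suited to studying this mechanism, because their equilibria can be found by linear algebra. Equilibria alone, however, say little about rhythms. In the plane, the lack of stable equilibria (LoSE) does not determine how many limit cycles there are. In higher dimensions, it does not in general provide any. This paper addresses both gaps for networks with one inhibitory node.

*Literature Review:* Our starting point is the work of Nozari, Planas, and Cortés [1]. For an excitatory-inhibitory (E-I) pair, they give exact conditions under which every nonconstant trajectory approaches some limit cycle. For one inhibitory and arbitrarily many excitatory nodes, they characterize LoSE and relate it to oscillation by simulation. The planar criterion has since been extended to unequal decay rates [2]; see [3] for bifurcations of the pair and [4] for a survey. Coombes et al. [5] compute periodic orbits of the pair and their Floquet exponents numerically, and we use their coordinates. Uniqueness and non-uniqueness theorems exist for planar systems with three parallel linear zones [6], whereas the pair has nine zones. To our knowledge, neither the uniqueness question for the pair nor the existence of limit cycles under the higher-dimensional condition of [1] has been resolved.

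Beyond the plane, oscillations have been analyzed in competitive and cyclic threshold-linear networks [7, 8], and slow global inhibition is known to make winner-take-all circuits oscillate [9, 10]. The passage from unstable equilibria to almost everywhere non-convergence goes back to Yakubovich; see [11]. Our limit cycles are relaxation oscillations [12]. The closest general result is that of Gedeon and Sontag [13], who obtain periodic orbits for smooth multistable monotone systems under slowly varying feedback. Here the vector field is nonsmooth, and saturation destroys the irreducibility required by Hirsch's theorem on almost everywhere convergence [14].

*Statement of Contributions:* Our first contribution, Theorem 4.4, strengthens the characterization [1, Thm 3.2] for all inputs outside finitely many hyperplanes. In the setting of [1], we show that it is equivalent to sustained oscillation of almost every trajectory. For sufficiently slow inhibition, we weaken its hypothesis $a_{ii}>d+2$ to $a_{ii}>1$ and obtain exponentially stable limit cycles in every dimension. These are indexed by the cycles of an explicit map on a finite set, and their basins have asymptotically full measure. The network topology is arbitrary, and the coupling need not be weak.

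Our second contribution, Theorem 3.1, sharpens [1, Thm 3.1] under exactly its hypotheses. A single inequality on the weights decides whether the limit cycle of an E-I pair is unique for all admissible inputs. When it fails, two attracting rhythms coexist for an open set of inputs.

## 2. Problem Formulation

We write $[s]_l^m=\min\{\max\{s,l\},m\}$ and $[s]^+=\max\{s,0\}$. These operations and all vector inequalities act entrywise, and $x\ll\tilde x$ means strict inequality in every entry. The norm $|\cdot|$ is the maximum norm, and $e_i$ is the $i$th unit vector.

Consider $n$ excitatory rates $x\in\mathbb R^n$ and one inhibitory rate $y$, with
$$
\begin{aligned}
\varepsilon\dot x&=-x+[h(x,y)]_0^{m_e}, & h(x,y)&=Ax-by+u_e,\\
\dot y&=H(x,y), & H(x,y)&=-y+[cx-dy+u_{n+1}]_0^{m_{n+1}}.
\end{aligned}\tag{1}
$$
The matrix $A=(a_{ij})$, the column $b$, the row $c$, and the scalar $d$ are nonnegative. The input is $u=(u_e,u_{n+1})$, and the maximal rates are $m=(m_e,m_{n+1})\gg0$. The state space is the forward invariant box $\mathcal B=[0,m]$. The parameter $\varepsilon>0$ is the ratio of the excitatory to the inhibitory time constant. The model of [1, Sec. 3] is the case $\varepsilon=1$.

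A *limit cycle* is a nonconstant periodic orbit that is the $\alpha$- or $\omega$-limit set of another trajectory. Stability of a cycle means orbital stability in $\mathcal B$.

We recall the two results of [1] that we improve. Let $n=1$, $\varepsilon=1$, and $a=a_{11}$. By [1, Thm 3.1], every trajectory not starting at an unstable equilibrium converges to a limit cycle if and only if
$$
d+2<a,\qquad (a-1)(d+1)<bc,\qquad (a-1)m_1<bm_2,\tag{2a}
$$
$$
0<u_1<bm_2-(a-1)m_1,\qquad 0<(d+1)u_1-bu_2<\big(bc-(a-1)(d+1)\big)m_1.\tag{2b}
$$
We call an input satisfying (2b) *admissible*.

For general $n$, let $\mathcal Z=\prod_{i\le n}\{0,m_i\}$ be the set of *vertices*. For $z\in\mathcal Z$, define
$$
I(z)=\{y\in\mathbb R:\ h_i(z,y)\ge m_i\text{ if }z_i=m_i,\ \ h_i(z,y)\le0\text{ if }z_i=0\},
$$
$$
\hat y(z)=\Big[\frac{cz+u_{n+1}}{d+1}\Big]_0^{m_{n+1}}.
$$
Thus $I(z)$ is the closed, possibly empty, interval of inhibition levels that sustain $z$. The number $H(z,y)$ has the sign of $\hat y(z)-y$, and $|H(z,y)|\ge|\hat y(z)-y|$. Let
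$$
Y=\{u:\ \hat y(z)\in I(z)\text{ for some }z\in\mathcal Z\}.
$$
This is the set $Y$ of [1]: it consists of the inputs admitting an equilibrium at which each excitatory node is inactive or saturated. By [1, Thm 3.2], if $\varepsilon=1$ and all $a_{ii}>d+2$, then LoSE holds exactly when $u\notin Y$.

**Problem 1.** (i) When does a pair satisfying (2) have only one limit cycle? (ii) For arbitrary $n$, when does $u\notin Y$ force sustained oscillations, and when does it force stable limit cycles?

## 3. Oscillations in E-I Pairs

The answer to the first question depends only on the weights.

**Theorem 3.1** *(Uniqueness of the limit cycle in E-I pairs).* Let $n=1$ and $\varepsilon=1$, and assume (2a).

(i) If $4bc\le(a+d)^2$, then for every admissible input there is exactly one nonconstant periodic orbit. It is exponentially stable and attracts every trajectory except the unique equilibrium.

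(ii) If $4bc>(a+d)^2$, then for a nonempty open set of admissible inputs there are at least three limit cycles. Two of them attract nonempty open sets of initial states.

*Proof.* Step 1 is common to both parts. Steps 2–4 prove (i), and Steps 5–7 prove (ii).

*Step 1: The return map.* Put
$$
\alpha=a-1,\qquad\delta=d+1,\qquad\Delta=bc-\alpha\delta,\qquad D=bc-ad.
$$
Then $\alpha>\delta\ge1$ and $D>\Delta>0$. Let $x^*=(\delta u_1-bu_2)/\Delta$ and $y^*=(\alpha x^*+u_1)/b$, and set
$$
p_-=x^*,\qquad p_+=m_1-x^*,\qquad q_-=y^*,\qquad q_+=m_2-y^*.
$$
The map $u\mapsto(p_+,q_+)$ is an affine bijection, and $u$ is admissible exactly when $p_\pm>0$ and $bq_\pm>\alpha p_\pm$. We will also use the *limiting case*, in which $bq_+=\alpha p_+$ and the other inequalities remain strict.

In the coordinates $v=a(x-x^*)-b(y-y^*)$ and $w=c(x-x^*)-d(y-y^*)$, the system reads
$$
\dot v=V:=-v+af(v)-bg(w),\qquad \dot w=U:=-w+cf(v)-dg(w),\tag{3}
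$$
where $f(v)=[v]_{-p_-}^{p_+}$ and $g(w)=[w]_{-q_-}^{q_+}$. We study (3) on the whole plane. All trajectories approach $\mathcal B$, so all periodic orbits lie in it.

On the rectangle $R=[-p_-,p_+]\times[-q_-,q_+]$, the system is linear with matrix
$$
J=\begin{bmatrix}\alpha&-b\\ c&-\delta\end{bmatrix}.
$$
Its trace and determinant are positive, so the origin repels. Its eigenvalues are real exactly when $4bc\le(a+d)^2$.

At an equilibrium, $w$ has the sign of $v$. If $v>0$, then
$$
\alpha f(v)\ge af(v)-v=bg(w)=\min\{bcf(v)/\delta,\ bq_+\}\ge\alpha f(v).
$$
This forces $v=p_+$ and $bq_+=\alpha p_+$. The case $v<0$ is symmetric. Hence the origin is the only equilibrium, except that the limiting case has one more, with $v=p_+$ and $w>0$.

The Poincaré–Bendixson theorem holds for Lipschitz fields, and every periodic orbit encloses an equilibrium [15, Ch. VII]. These facts give the following property.

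(Q) A nonconstant forward orbit cannot remain in a closed convex subset of a quadrant that contains no equilibrium other than the origin.

The four open half-axes are crossed transversally and counterclockwise. For admissible inputs, (Q) therefore gives a continuous increasing return map $\Pi$ on the half-axis $\{(s,0):s>0\}$. It is bounded, since $V\le ap_++bq_--v$. It satisfies $\Pi(s)>s$ for small $s$, since the origin repels. The iterates of every point thus converge to a fixed point.

*Step 2: Signs along a periodic orbit.* Let $u$ be admissible, and let $\Gamma$ be a nonconstant periodic orbit of period $T$. We claim that on $\Gamma$,
$$
vU>0\ \text{ if }v\notin(-p_-,p_+),\qquad\quad wV<0\ \text{ and }\ \frac UV\le\frac ca\ \text{ if }w\notin(-q_-,q_+).\tag{4}
$$
By symmetry it suffices to treat $v\ge p_+$ and $w\ge q_+$. The half-planes $\{w+dg(w)<cp_+\}$ and $\{v>-ap_--bq_+\}$ are forward invariant and meet $\Gamma$, so they contain it. The first gives $U>0$ for $v\ge p_+$.

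Now let $w\ge q_+$. If $v<-p_-$, the second half-plane gives $V<0$. Otherwise $V\le\alpha p_+-bq_+<0$. Finally, $aU-cV=D\dot y=D(m_2-y)\ge0$. This proves (4).

A tangency of $\Gamma$ with the line $v=p_+$ requires $w=\alpha p_+/b$. By (4), a tangency with $w=q_+$ requires $v=\delta q_+/c$. The two lower switching lines are analogous. Hence $\Gamma$ meets the switching lines at only countably many times. By dominated convergence, the variational equation is valid along $\Gamma$. Liouville's formula then gives $\Pi'=e^\mu$ at the corresponding fixed point, where
$$
\mu=\int_0^T\operatorname{div}\,dt,\qquad \operatorname{div}=-2+a\sigma_1-d\sigma_2,
$$
and $\sigma_1=f'(v)$, $\sigma_2=g'(w)$ take values in $\{0,1\}$. We show that $\mu<0$ when $4bc\le(a+d)^2$.

*Step 3: Directions inside $R$.* Write $r=U/V$ when $V\ne0$. Let $r_1$ be the smaller root of $\chi(r)=br^2-(a+d)r+c$. Since $\chi(c/a)=cD/a^2>0$ and $2bc<a(a+d)$,
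$$
\frac db<\frac ca<r_1\le\frac{a+d}{2b}<\frac ab.\tag{5}
$$
We claim that
$$
r\le r_1\quad\text{at every point of }\Gamma\cap R\text{ with }V\ne0.\tag{6}
$$
The vector $(1,r_1)$ is an eigenvector of $J$ with positive eigenvalue $\alpha-br_1$, and $J$ maps $(1,\alpha/b)$ to $(0,\Delta/b)$. A point of $R$ with $V>0$ and $r>r_1$ therefore lies in the triangle
$$
\{0\le v\le p_+,\ \ r_1v\le w\le\alpha v/b\}\subset R.
$$
This triangle is backward invariant. Indeed, $V\ge0$ on it, its lower side lies on an eigenline, and $V=0$, $\dot V=-bU<0$ on its upper side away from the origin. Its backward orbits thus tend to the origin, so it does not meet $\Gamma$. The case $V<0$ is symmetric.

*Step 4: A function that grows faster than area.* Almost everywhere along $\Gamma$,
$$
\dot V=-V+a\sigma_1V-b\sigma_2U,\qquad \dot U=-U+c\sigma_1V-d\sigma_2U.
$$
Let $N=(v-f(v))U-(w-g(w))V$. It vanishes on $R$, and by (4) it is positive on $\Gamma\setminus R$. Using $\sigma_1(v-f(v))=\sigma_2(w-g(w))=0$, we find
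$$
\dot N-\operatorname{div}\cdot N=(\sigma_2-\sigma_1)UV+N.
$$
Hence, for any quadratic form $P(V,U)$, the function $\Phi=P+N$ satisfies
$$
\dot\Phi-\operatorname{div}\cdot\Phi=\sigma_1L_1+\sigma_2L_2+N,\tag{7}
$$
where
$$
L_1=V(a\,\partial_VP+c\,\partial_UP)-aP-UV,\qquad L_2=-U(b\,\partial_VP+d\,\partial_UP)+dP+UV.
$$
We use three forms.

| $P$ | $L_1/V^2$ | $L_2/V^2$ |
|---|---|---|
| $P_1=V^2/(2b)$ | $a/(2b)-r$ | $d/(2b)$ |
| $P_2=UV/a$ | $c/a-r$ | $r(1-br/a)$ |
| $P_3=V^2\chi(r)/D$ | $-(ar-c)(br-d)/D$ | $(ar-c)(br-d)/D$ |

If $c/a\le a/(2b)$, take $P=P_1$ everywhere. Otherwise, let $r_0\in(c/a,r_1)$ solve $\chi(r_0)=D/(2b)$, and take
$$
P=\begin{cases}P_2,& a/(2b)\le r\le c/a,\\ P_3,& c/a<r\le r_0,\\ P_1,&\text{elsewhere, including }V=0.\end{cases}
$$
The pieces agree where they meet. Thus $P$ is nonnegative and locally Lipschitz, and (7) holds almost everywhere with the piece in use.

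We check that $\sigma_1L_1+\sigma_2L_2\ge0$. This is clear if $V=0$ or $\sigma_1=\sigma_2=0$. Three cases remain.

- If $(\sigma_1,\sigma_2)=(0,1)$, then (5) gives $L_2\ge0$ on each piece.
- If $(\sigma_1,\sigma_2)=(1,0)$, then $r\le c/a$ by (4). The piece in use is $P_2$, or $P_1$ with $r\le a/(2b)$. In both cases $L_1\ge0$.
- If $(\sigma_1,\sigma_2)=(1,1)$, then $L_1+L_2\ge0$ for $P_1$ by (5) and (6). Both terms are nonnegative for $P_2$, and they cancel for $P_3$.

Therefore $\dot\Phi-\operatorname{div}\cdot\Phi\ge N$. The orbit cannot stay in $R$, so we may start it at a point with $N>0$. Integrating over one period gives
$$
(e^{-\mu}-1)\,\Phi(0)\ge\int_0^Te^{-\int_0^t\operatorname{div}}\,N\,dt>0.
$$
Since $\Phi(0)>0$, we obtain $\mu<0$. Every zero of $\Pi(s)-s$ thus has negative derivative, so there is only one. This proves (i).

*Step 5: Passage near a saddle.* Now let $4bc>(a+d)^2$. We use the classical fact that a homoclinic loop to a saddle with positive trace repels, and derive the required estimate directly. Consider the limiting case
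$$
p_+=p,\qquad q_+=\alpha p/b,\qquad 0<p<m_1.
$$
Here $bq_--\alpha p_-=bm_2-\alpha m_1>0$ for every $p$.

The linear flow rotates, so it carries $(s,0)$ to the ray $w=\alpha v/b$. It arrives at $v=s/\kappa$, where $\kappa\in(0,1)$ depends only on $J$. For $s<\kappa p$, this arc lies in $R$. Afterwards $V<0$ as long as the orbit stays in the first quadrant, because $\dot V<0$ on that ray for $0<v<p$. By (Q), the orbit reaches the half-axis $\{v=0,w>0\}$ at some height $\Lambda_p(s)$. This function increases with $s$, and scaling gives $\Lambda_p(s)=p\Lambda_1(s/p)$.

We claim that $\Lambda_1$ has a finite limit $\Lambda^*$ as $s\uparrow\kappa$, and that for some $C>0$,
$$
\Lambda^*-\Lambda_1(s)\ge C(\kappa-s)^{1/\alpha}\quad\text{for }s\text{ near }\kappa.\tag{8}
$$
Take $p=1$. In the region $\{0\le v\le1,\ w\ge\alpha/b\}$, the coordinates
$$
X=1-v,\qquad Z=(\Delta+\alpha)/b-w-cX/a
$$
satisfy $\dot X=\alpha X$ and $\dot Z=-Z$. On the lower edge of this region, $U=\Delta/b-cX$. The linear orbit from $(\kappa,0)$ crosses that edge transversally at $X=0$. As $s\uparrow\kappa$, the orbit from $(s,0)$ therefore enters the region at a point $(X_0,Z_0)\to(0,\Delta/b)$, with $X_0\ge1-s/\kappa$.

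The orbit remains in the region until $X=\ell:=\Delta/(2bc)$, and at that moment $Z=Z_0(X_0/\ell)^{1/\alpha}$. The orbit through $(X,Z)=(\ell,0)$ also reaches $v=0$, again by (Q). Transition maps between transversals of a Lipschitz flow are locally bi-Lipschitz, so (8) follows.

By (Q), the transition map $\Psi_p$ from $\{v=0,w>0\}$ to $\{v>0,w=0\}$ is everywhere defined. It is increasing, locally bi-Lipschitz, and jointly continuous in $p$ and its argument. Put
$$
\Pi_p=\Psi_p\circ\Lambda_p,\qquad G(p)=\Psi_p(p\Lambda^*)-\kappa p.
$$
Since $\alpha>1$, (8) shows that for all $s<\kappa p$ sufficiently close to $\kappa p$,
$$
\Pi_p(s)<s\ \text{ if }G(p)\le0,\qquad\quad \Pi_p(s)>s\ \text{ if }G(p)>0.\tag{9}
$$

*Step 6: $G$ changes sign.* First let $p\uparrow m_1$, so that $p_-\to0$. While $w\le0$, we have $\dot w\ge-cp_--w$. The orbit from $(0,p\Lambda^*)$ therefore meets $\{v=0,w<0\}$ within distance $cp_-$ of the origin. It then crosses the fourth quadrant inside $R$, so $\Psi_p(p\Lambda^*)=O(p_-)$. Hence $G(p)<0$.

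Next let $p$ be small, and suppose $G(p)\le0$. Choose $s<\kappa p$ with $\Pi_p(s)<s$. We check, quadrant by quadrant, that the arc from $(s,0)$ to $(\Pi_p(s),0)$ lies in the strip $-p_-<v<p$.

- In the first quadrant, $v\le s/\kappa<p$.
- In the second, as long as $v\ge-p_-$, we have $\dot w\le-w$ and $\frac{d}{dt}(\alpha w-cv)\le bcw$. Hence $c|v|\le(\alpha+bc)p\Lambda^*<cp_-$.
- In the third, the arc starts at distance $O(p)$ from the origin. It therefore follows the linear flow and stays at distance $O(p)$.
- In the fourth, $V>0$ on the line $v=p$. The arc ends to the left of this line, so it never reaches it.

The arc and the segment $[\Pi_p(s),s]\times\{0\}$ bound a region with negative outward flux. But the divergence in the strip is at least $a-d-2>0$. This contradiction shows that $G(p)>0$ for small $p$.

*Step 7: Three cycles.* Let $p_0$ be the smallest zero of $G$. By (9), there is $s_1<\kappa p_0$ with $\Pi_{p_0}(s_1)<s_1$. This inequality persists for $p$ slightly below $p_0$. For such $p$ we have $G(p)>0$, so there is $s_2\in(s_1,\kappa p)$ with
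$$
\Pi_p(s_1)<s_1<s_2<\Pi_p(s_2).
$$
These inequalities concern two compact arcs with transversal ends. They persist for all $(p_+,q_+)$ near $(p,\alpha p/b)$, and hence on a nonempty open set of admissible inputs.

For such an input, the sequences $\Pi^k(s_1)$, $\Pi^{-k}(s_1)$, and $\Pi^k(s_2)$ converge to fixed points in $(0,s_1)$, $(s_1,s_2)$, and $(s_2,\infty)$, respectively. These give three limit cycles. The first attracts a neighborhood of $(s_1,0)$, and the third a neighborhood of $(s_2,0)$. Both points are enclosed by the third cycle, so they lie in the interior of $\mathcal B$. ∎

Part (ii) is consistent with [1, Thm 3.1], where the limit cycle may depend on the trajectory. It shows, however, that (2) does not guarantee a single almost globally stable rhythm.

## 4. Oscillations in Networks with a Single Inhibitory Node

We now allow any number of excitatory nodes. A small set of inputs has to be excluded.

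**Definition 4.1** *(Regular input).* The input $u$ is *regular* if the following hold.

(R1) At no equilibrium of (1) does the argument of an activation function equal one of its two thresholds.

(R2) For $z,z'\in\mathcal Z$, no function $h_i(z,\cdot)-z_i$ vanishes identically, and $h_i(z,\cdot)-z_i$ and $h_j(z',\cdot)-z'_j$ have no common zero when $i\ne j$.

Regularity does not depend on $\varepsilon$, and the remaining inputs lie in finitely many hyperplanes. Indeed, each failure of (R2) imposes a nontrivial affine equation on $u$. For (R1), let $W$ be the full weight matrix. The vector $\xi$ of activation arguments at an equilibrium satisfies $u=\xi-W[\xi]_0^m$. This piecewise affine map sends each hyperplane $\xi_i=0$ or $\xi_i=m_i$ into finitely many hyperplanes.

Under (R2), a level $y$ belongs to $\operatorname{int}I(z)$ exactly when all inequalities defining $I(z)$ hold strictly.

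### 4.1. Constant Inhibition

Fixing $y$ and passing to the fast time $t/\varepsilon$ gives the *frozen system*
$$
x'=-x+[h(x,y)]_0^{m_e}.\tag{10}
$$
It is cooperative. Its flow $\varphi$ therefore preserves order, and a trajectory with nonpositive initial velocity is nonincreasing [16, Ch. 3]. The flow is not strongly order preserving, so we prove the convergence result we need directly.

**Proposition 4.2** *(Almost every frozen trajectory converges to a vertex).* Assume $a_{ii}>1$ and $h_i(z,y)\ne z_i$ for all $i$ and all $z\in\mathcal Z$. Then almost every trajectory of (10) in $[0,m_e]$ converges to a vertex $z$ with $y\in\operatorname{int}I(z)$.

*Proof.* For any two solutions $x\le\tilde x$, the gap $\zeta=\tilde x-x$ satisfies
$$
\zeta_j'\ge-\zeta_j+[h_j+a_{jj}\zeta_j]_0^{m_j}-[h_j]_0^{m_j}\ge-\zeta_j,\qquad h_j=h_j(x,y).\tag{11}
$$
In Steps 1–3, assume $x(0)\ll\tilde x(0)$, so that $\zeta\gg0$ for all $t\ge0$.

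*Step 1: A lower bound on the gap.* By continuity and order preservation, there is $s_0>0$ such that
$$
\tilde x(t)\ge x(t+s)\qquad\text{for }t\ge s_0,\ |s|\le s_0.\tag{12}
$$
Choose $C$ so that $x_j'$ is $C$-Lipschitz in time and $|x_j'|\le Cs_0$. Taking $s=x_j'(t)/C$ in (12) gives $\zeta_j\ge(x_j')^2/(2C)$.

Let $\varrho=x_j(m_j-x_j)/m_j$. Then $\varrho\le\min\{x_j,m_j-x_j\}$ and $|\varrho'|\le|x_j'|$. We claim that, for small $\lambda>0$,
$$
\zeta_j>\lambda\varrho^2\qquad\text{for all }t\ge s_0.\tag{13}
$$
This holds at $s_0$. At a first time of equality, we would have $\varrho>0$ and $|x_j'|\le\sqrt{2C\lambda}\,\varrho$. For small $\lambda$, both $|x_j'|$ and $a_{jj}\zeta_j$ are then at most $\varrho/2$. Since $[h_j]_0^{m_j}=x_j+x_j'$, neither bracket in (11) is clipped. Thus, again for small $\lambda$,
$$
\zeta_j'\ge(a_{jj}-1)\lambda\varrho^2>2\lambda\sqrt{2C\lambda}\,\varrho^2\ge(\lambda\varrho^2)'.
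$$
This is impossible at a first time of equality, so (13) holds.

*Step 2: Ordering on a minimal set.* Let $M$ be a minimal compact invariant subset of the $\omega$-limit set of the pair $(x,\tilde x)$. Every forward or backward orbit in $M$ is dense in $M$. We claim that
$$
\tilde\xi\ge\varphi_s(\xi)\qquad\text{for all }(\xi,\tilde\xi)\in M\text{ and }s\ge0.
$$
By (12), this holds for $s\in[0,s_0]$. Suppose that the largest such interval is $[0,s^*]$ with $s^*<\infty$, and fix $j$.

If $\tilde\xi_j-\varphi_{s^*}(\xi)_j$ is positive on $M$, the $j$th inequality extends beyond $s^*$ by compactness. Otherwise this function vanishes at some point. By (11), it vanishes on the backward orbit of that point, and hence on all of $M$. Then $\varphi_{s^*}(\xi)_j\ge\varphi_s(\xi)_j$ on $M$ for $0\le s\le s^*$. So $\xi_j$ is nondecreasing along orbits, and hence constant on $M$. The $j$th inequality again extends beyond $s^*$.

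As $j$ was arbitrary, this contradicts the choice of $s^*$. The claim gives $\xi\le\bar\xi\le\tilde\xi$ on $M$, where $\bar\xi$ is the entrywise maximum of $\xi$ over $M$.

*Step 3: For each $j$, either $\xi_j\equiv0$ or $\tilde\xi_j\equiv m_j$ on $M$.* Put
$$
k=\sum_{l\ne j}a_{jl}\bar\xi_l-b_jy+u_j,\qquad \psi(s)=-s+[a_{jj}s+k]_0^{m_j},\qquad \beta=-\frac{k}{a_{jj}-1}.
$$
Along $M$ we have $\xi_j'\le\psi(\xi_j)$ and $\tilde\xi_j'\ge\psi(\tilde\xi_j)$. Moreover, $\psi(s)<0$ for $s\in(0,m_j]$ with $s<\beta$, and $\psi(s)>0$ for $s\in[0,m_j)$ with $s>\beta$.

If $\xi_j<\beta$ somewhere on $M$, then $\xi_j\to0$ along that orbit, so $\xi_j\equiv0$ by minimality. Likewise, if $\tilde\xi_j>\beta$ somewhere, then $\tilde\xi_j\equiv m_j$. In the remaining case $\xi_j\equiv\tilde\xi_j\equiv\beta$, and (13) forces $\beta\in\{0,m_j\}$.

*Step 4: Counting.* Take $n+1$ initial states $x^0\ll\dots\ll x^n$, and a minimal subset of the $\omega$-limit set of the whole tuple. Its projection onto any two factors is a set $M$ as above. By Step 3, for each coordinate $j$ there is at most one factor whose $j$th coordinate is neither identically $0$ nor identically $m_j$.

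There are only $n$ coordinates, so some factor is identically a vertex $z$. This vertex is an equilibrium of (10). By hypothesis its defining inequalities are strict, so $x'=z-x$ near $z$. The corresponding trajectory therefore converges to $z$.

Consequently, the closed set of states that do not converge to a vertex meets each line parallel to $(1,\dots,1)$ in at most $n$ points. It is null by Fubini's theorem. ∎

### 4.2. Slow Inhibition

Throughout this subsection, all $a_{ii}>1$ and $u\notin Y$ is regular. Let
$$
\mathcal Z_0=\{z\in\mathcal Z:\ \operatorname{int}I(z)\cap(0,m_{n+1})\ne\emptyset\}.
$$
This set is nonempty by Proposition 4.2. Call $z\in\mathcal Z_0$ *rising* if $\hat y(z)$ lies above $I(z)$, and *falling* if it lies below. Let $\theta(z)\in(0,m_{n+1})$ be the endpoint of $I(z)$ nearest to $\hat y(z)$.

By (R2), exactly one node $i$ satisfies $h_i(z,\theta(z))=z_i$, and it has $b_i>0$. If $z$ is rising, then $z_i=m_i$, and we put $z^\rho=z-\rho e_i$. If $z$ is falling, then $z_i=0$, and we put $z^\rho=z+\rho e_i$.

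A state $(x^0,y^0)\in\mathcal B$ is *attached to* $z$ if $y^0\in\operatorname{int}I(z)$ and the frozen trajectory from $x^0$ at level $y^0$ converges to $z$.

**Proposition 4.3** *(One drift and one jump).* Let $z\in\mathcal Z_0$, with $\theta=\theta(z)$ and $i$ as above.

(i) For all small $\rho>0$, the state $(z^\rho,\theta)$ is attached to a vertex $F(z)\in\mathcal Z_0$. If $z$ is rising, $F(z)$ is the largest vertex $z'\le z-m_ie_i$ with $\theta\in I(z')$. If $z$ is falling, it is the smallest vertex $z'\ge z+m_ie_i$ with $\theta\in I(z')$.

(ii) Let $\varepsilon\to0$, and let the initial states of (1) converge in $\mathcal B$ to a state $(x^0,y^0)$ attached to $z$. Let $\bar y$ solve $\dot y=H(z,y)$ from $y^0$, and let $T$ be the time at which it reaches $\theta$. Then the solutions converge to $(z,\bar y(t))$ uniformly on compact subsets of $(0,T)$. For each small $\rho>0$, there are times $t_\varepsilon\to T$ at which they converge to $(z^\rho,\theta)$.

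*Proof.* We treat rising $z$; the falling case is symmetric.

(i) The frozen velocity at $z^\rho$ is $-(a_{ii}-1)\rho e_i$. The trajectory therefore decreases to an equilibrium $z'$.

Suppose $0<z_j'<m_j$ for some $j$. Then $z_j=m_j$, and $x_j(0)>z_j'$; for $j=i$ this holds because the initial velocity is negative. By (11), the gap $x_j-z_j'$ stays positive. For large times node $j$ is in its linear range, so
$$
\frac{d}{dt}(x_j-z_j')\ge(a_{jj}-1)(x_j-z_j')>0.
$$
This contradicts convergence. Hence $z'$ is a vertex, and $z'_i=0$.

By (R2), $h_j(z',\theta)\ne z_j'$ for $j\ne i$. Also $h_i(z',\theta)\le m_i-a_{ii}m_i<0$. Thus $\theta\in\operatorname{int}I(z')$ and $z'\in\mathcal Z_0$. Any frozen equilibrium below $z-m_ie_i$ lies below $z^\rho$, and hence below $z'$. This gives the stated description of $F(z)=z'$.

(ii) Continuous dependence in the fast time gives times $s_\varepsilon\to0$ at which the solutions converge to $(z,y^0)$. Choose $\rho$ so small that, on $\{|x-z|\le\rho\}\times[y^0-\rho,\theta+\rho]$,
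$$
\dot y\ge\gamma>0,\qquad h_i>0,\qquad \varepsilon\dot x_j=z_j-x_j\quad(j\ne i).
$$
Let $X=m_i-x_i\ge0$, and let $t_\varepsilon$ be the first time after $s_\varepsilon$ at which $X=\rho$ or $y=\theta+\rho$. On $[s_\varepsilon,t_\varepsilon]$ we have $x_j=z_j+o(1)$ for $j\ne i$, and
$$
\varepsilon\dot X=-X+\big[a_{ii}X+b_i(y-\theta)+o(1)\big]^+.
$$
Fix a small $\nu\in(0,\rho)$. While $y\le\theta-\nu$, the bracket vanishes. Hence $X=o(1)$, and $y=\bar y+o(1)$ by Gronwall's inequality. The time spent with $|y-\theta|\le\nu$ is at most $2\nu/\gamma$. Once $y\ge\theta+\nu$, we have $\varepsilon\dot X\ge b_i\nu/2$, so $X$ reaches $\rho$ within time $O(\varepsilon)$.

Since $\nu$ is arbitrary, $t_\varepsilon\to T$ and $y(t_\varepsilon)\to\theta$. In particular, $X(t_\varepsilon)=\rho$ for small $\varepsilon$. ∎

By (i), part (ii) can be applied again from time $t_\varepsilon$. In the limit of slow inhibition, the network thus follows the iterates of the finite map $F:\mathcal Z_0\to\mathcal Z_0$.

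### 4.3. Necessary and Sufficient Conditions for Oscillations

We can now answer the second question of Problem 1.

**Theorem 4.4** *(Oscillations with a single inhibitory node).* Consider (1) with any $n\ge1$. Assume that $a_{ii}>1$ for all $i$ and that $u$ is regular.

(i) If $u\in Y$, there is a nonempty open set of initial states, independent of $\varepsilon$, whose trajectories converge to an equilibrium for every $\varepsilon>0$.

(ii) If $u\notin Y$ and $a_{ii}>1+\varepsilon(d+1)$ for all $i$, there is $\eta>0$ such that the $\omega$-limit set of almost every initial state has diameter at least $\eta$.

(iii) If $u\notin Y$, there is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, each cycle of $F$ gives a distinct exponentially stable limit cycle of (1). For almost every initial state, the trajectory converges to one of these cycles for all $\varepsilon$ below a threshold depending on that state. In particular, the volume of the set of states outside their basins tends to zero as $\varepsilon\to0$.

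*Proof.* (i) Let $\hat y(z)\in I(z)$. By (R1), $\varepsilon\dot x=z-x$ near the equilibrium $(z,\hat y(z))$. Take small $\rho,\rho'>0$ with $\rho'\sum_ic_i<\rho$. The set $\{|x-z|\le\rho',\ |y-\hat y(z)|\le\rho\}$ is forward invariant for every $\varepsilon$. In this set $x\to z$, and hence $y\to\hat y(z)$.

(ii) We combine the trace computation of [1] with Yakubovich's argument. The equilibria are finite in number. Indeed, suppose that one switching region contained two. The line through them would consist of equilibria for as long as it stayed in that region. Equilibria lie in $\mathcal B$, so the line would leave the region at an equilibrium, contradicting (R1).

Since $u\notin Y$, every equilibrium has a nonempty set $L$ of excitatory nodes in their linear range. By (R1), the field is affine on a ball around it. The Jacobian is block triangular, and the block indexed by $L$ and the inhibitory node has trace at least
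$$
\varepsilon^{-1}\sum_{i\in L}(a_{ii}-1)-(d+1)>0.
$$
So there is an eigenvalue with positive real part. The points whose forward orbits stay in the ball therefore lie in a proper affine subspace. The time-$k$ maps of the flow are bi-Lipschitz, so the states that eventually stay in one of these balls form a null set.

Finally, there is $\eta>0$ such that every compact invariant set of diameter less than $\eta$ lies in the interior of one of the balls. Otherwise, a sequence of counterexamples with diameters tending to zero would accumulate at an equilibrium outside those interiors. This proves (ii).

(iii) *Step 1: Existence and stability.* Let $z^1,\dots,z^k$ be a cycle of $F$, with indices modulo $k$. At least one exists, since $\mathcal Z_0$ is finite and nonempty. Let $\bar y_l$ solve $\dot y=H(z^l,y)$ from $\theta(z^{l-1})$, and let $T_l>0$ be the time at which it reaches $\theta(z^l)$.

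Choose $K$ so that, for $\varepsilon\le1$, both the norm and the Lipschitz constant of the field on $\mathcal B$ are at most $K/\varepsilon$. Fix $\nu>0$ with
$$
3(K+1)\nu<\min_lT_l.\tag{14}
$$
Then choose $\rho,\gamma>0$ so that $\varepsilon\dot x=z^l-x$ and $|\dot y|\ge\gamma$ on each set
$$
\{x\in[0,m_e]:|x-z^l|\le\rho\}\times\bar y_l\big([\nu/2,T_l-\nu/2]\big).
$$
Let $S_l^-$ and $S_l^+$ be its slices at the levels $\bar y_l(\nu)$ and $\bar y_l(T_l-\nu)$. All their points are attached to $z^l$.

By Proposition 4.3, for small $\varepsilon$ the flow carries $S_l^-$ into $S_l^+$ in time $T_l-2\nu+o(1)$. It carries $S_l^+$ into $S_{l+1}^-$ in time $2\nu+o(1)$. Each arrival is transversal, with $x$ at distance $o(1)$ from the vertex. These estimates are uniform on the compact slices, because Proposition 4.3 allows the initial state to vary with $\varepsilon$.

The first transition map is
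$$
x\mapsto z^l+e^{-t(x)/\varepsilon}(x-z^l),
$$
where $t(x)$ is the travel time. During this passage, differences in $x$ do not grow. Gronwall's inequality for $y$ and the bound $|\dot y|\ge\gamma$ show that $t(x)$ is Lipschitz uniformly in $\varepsilon$. The local Lipschitz constant of the first map is therefore at most
$$
C\varepsilon^{-1}e^{-(T_l-3\nu)/\varepsilon},
$$
with $C$ independent of $\varepsilon$. Gronwall's inequality for the full system, together with transversality, bounds that of the second map by
$$
C\varepsilon^{-1}e^{3K\nu/\varepsilon}.
$$

By (14), the product of these bounds tends to zero. For small $\varepsilon$, the return map is thus a contraction of the convex set $S_1^-$. Its fixed point satisfies $|x-z^1|<\rho$, and gives an exponentially stable limit cycle attracting all of $S_1^-$. This orbit spends all but $o(1)$ of its period near $z^1,\dots,z^k$. Different cycles of $F$ therefore give different orbits.

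*Step 2: Basins.* By (R2), Proposition 4.2 applies at all but finitely many levels $y$. By Fubini's theorem, almost every state in $\mathcal B$ is attached to some $z\in\mathcal Z_0$. The $F$-orbit of $z$ enters a cycle. Finitely many applications of Proposition 4.3 show that, for all small $\varepsilon$, the trajectory meets the slice $S_1^-$ of that cycle. It then converges to the corresponding limit cycle. The volume statement follows by dominated convergence. ∎

By (i), the condition $u\notin Y$ is necessary as well as sufficient for the almost everywhere conclusions in (ii) and (iii). For $\varepsilon=1$, the hypothesis of (ii) is exactly the hypothesis $a_{ii}>d+2$ of [1, Thm 3.2]. Its conclusion implies that no equilibrium is Lyapunov stable.

The threshold in (ii) cannot be lowered. Suppose $n=1$, $1<a<1+\varepsilon(d+1)$, and all inequalities in (2) except possibly the first hold. Then $u\notin Y$, but the equilibrium $(x^*,y^*)$ is stable. The restriction to one inhibitory node also matters in (iii). Two uncoupled oscillating pairs have no exponentially stable cycle, since the phase of either pair can be shifted freely.

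As an example, take the network of [1, Fig. 1]:
$$
A=\begin{bmatrix}8.5&1\\1&5\end{bmatrix},\quad b=(5,7)^T,\quad c=(4,5),\quad d=1,\quad m=(2,3,6).
$$
For the regular input $u=(5,12,-5)$, the data are as follows.

| $z$ | $I(z)$ | $\hat y(z)$ | $F(z)$ |
|---|---|---|---|
| $(0,0)$ | $[12/7,\infty)$ | $0$ | $(0,3)$ |
| $(0,3)$ | $[8/5,24/7]$ | $5$ | $(0,0)$ |
| $(2,0)$ | $[2,4]$ | $3/2$ | $(2,3)$ |
| $(2,3)$ | $(-\infty,26/7]$ | $6$ | $(2,0)$ |

Thus $u\notin Y$, and two stable limit cycles coexist when inhibition is slow enough.

Although $\mathcal Z$ has $2^n$ elements, the cycles of $F$ are always short. The proof adapts the return-point memory argument of Sethna et al. [17].

**Proposition 4.5** *(Structure of the cycles).* Assume that all $a_{ii}>1$ and that $u\notin Y$ is regular. Every cycle of $F$ consists of one run of falling vertices followed by one run of rising vertices. Along it, each excitatory node switches on at most once and off at most once, so its length is at most $2n$.

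*Proof.* Let $\tilde z$ be a vertex and $\tilde y\in\operatorname{int}I(\tilde z)$. For $z\in\mathcal Z_0$, we have
$$
z\ge\tilde z,\ \theta(z)\le\tilde y\ \Rightarrow\ F(z)\ge\tilde z,\qquad\quad z\le\tilde z,\ \theta(z)\ge\tilde y\ \Rightarrow\ F(z)\le\tilde z.\tag{15}
$$
The first implication is clear for falling $z$. For rising $z$, let $i$ be as in Section 4.2. Then $\tilde z_i=0$, since otherwise $m_i<h_i(\tilde z,\tilde y)\le h_i(z,\theta(z))=m_i$. Thus $\tilde z\le z^\rho$. The frozen velocity at $\tilde z$ and level $\theta(z)$ is nonnegative, so comparison gives $F(z)\ge\tilde z$. The second implication is symmetric.

Index the cycle periodically, with $\theta^l=\theta(z^l)$ and $\theta^0$ maximal. Then $z^1$ is falling, and (15) gives $z^l\ge z^1$ for all $l$. Any vertex entered at the maximal level is thus the least vertex of the cycle, so this level occurs once per period. The same holds for the minimal level.

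Let $z^j$ be the first rising vertex after $z^1$, and put $\tilde y=\theta^{j-1}$. Let $l>j$ be the first index with $\theta^l\le\tilde y$; then $z^l$ is falling. Set $\tilde z=z^l$ if $\theta^l<\tilde y$, and $\tilde z=z^{l+1}$ otherwise. In both cases $\tilde y\in\operatorname{int}I(\tilde z)$.

The second implication in (15), applied from $z^j$ onward with upper bound $z^j$, gives $\tilde z\le z^j$. Applied from $z^1$ onward with upper bound $\tilde z$, it gives $z^j\le\tilde z$. Hence $\tilde z=z^j$ is rising, so $z^{l+1}=z^j$ and $\theta^l=\tilde y$. The cycle closes without going below $\tilde y$, so $\tilde y$ is the minimal level. By symmetry, the rising run that starts at $z^j$ ends at the maximal level, where $z^1$ is entered. ∎

## 5. Conclusions and Future Work

For regular inputs, the equilibrium condition of [1] is an exact criterion for oscillation in networks with one inhibitory node. It gives almost everywhere sustained oscillation under the original hypotheses, and stable limit cycles when all $a_{ii}>1$ and inhibition is sufficiently slow. For E-I pairs with equal time constants satisfying (2a), the limit cycle is unique for every admissible input exactly when $4bc\le(a+d)^2$.

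Several questions remain. For $n\ge2$ and equal time constants, we have proved sustained oscillation but not the existence of a periodic orbit. Our threshold $\varepsilon_0$ is not explicit, and Theorem 4.4 does not cover nonregular inputs. We also do not know whether an E-I pair can have more than three limit cycles.
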